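# A Priori Convergence Conditions for an Index Algorithm with Local Tuning and a Sharp Reliability Threshold for Polynomial Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sergeyev and Markin proved that their index algorithm reaches a global minimizer of a one-dimensional constrained problem if an inequality involving this unknown point holds at all late iterations. We add one term to their estimate of the local Lipschitz constant and replace that hypothesis by a bound on the reliability parameter $r$. We assume that the regions cut out by the successive constraints are nonempty finite unions of intervals of positive length. The bound depends on one dimensionless constant of the data, and it ensures that the limit points are exactly the global minimizers. One version of the method requires only Lipschitz data, and the others require Hölder derivatives. For polynomial data of degree at most $n$ and any positive number of constraints, the threshold for $r$ is $(1+o(1))n^2/\ln n$. Without the added term, no $r$ serves all cubic problems with one constraint. Without constraints, we find the asymptotic threshold of the unmodified algorithms of Strongin and Sergeyev.

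**Key words:** Global optimization, index scheme, local tuning, reliability parameter, Markov inequality.

## 1. Introduction

We study the problem
$$g^*=\min\{g_{m+1}(x): x\in[a,b],\ g_j(x)\le 0,\ 1\le j\le m\},\tag{1}$$
where each $g_j$ is Lipschitz on $[a,b]$ with an unknown constant $K_j$. Put
$$Q_1=[a,b],\qquad Q_{j+1}=\{x\in Q_j: g_j(x)\le0\},\quad 1\le j\le m.$$
The problem is called *regular* if every $Q_j$ is a nonempty finite union of disjoint closed intervals of positive length, its *components*. Assumptions of this kind are made in [9, 11]. For analytic data, regularity is the assumption of [10] that the problem is feasible and the sets $Q_j$ have no isolated points.

In the index scheme of Strongin and Markin [14], a *trial* at $x$ computes $g_1(x),g_2(x),\dots$ until a constraint is violated or the objective is reached. The number of the last function computed is the *index* $\nu(x)=\max\{j:x\in Q_j\}$.

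Sergeyev and Markin [10] joined this scheme to the local tuning technique [8], which develops Strongin's information algorithm [13]. Their method assigns to each interval between trial points an estimate $M_i\ge\xi$ of the local Lipschitz constant, where $\xi>0$ is a small safeguard. The estimate is multiplied by a reliability parameter $r>1$. Their Theorem 1 says that a solution $x^*$ is a limit point of the trials if, at all late iterations, $rM_i$ exceeds a certain expression in the slopes from $x^*$ to the neighboring trial points.

This condition refers to $x^*$ and to the infinite run, so it does not say how to choose $r$. For related methods, a suitable $r$ is known to exist for each fixed problem [9, Theorem 2.2], [11, Theorem 3]. The value in [11] comes from the inequality $M_i\ge\xi$. In one dimension that argument gives
$$r>2\xi^{-1}\max_jK_j.\tag{2}$$
The bound (2) requires the Lipschitz constants, changes when a constraint is rescaled, and is very large for the value $\xi=10^{-6}$ used in [9]. Some global information is unavoidable, as Stephens and Baritompa showed [12]. Here we show that information about the shape of the functions is enough, and for polynomials we determine how large $r$ must be.

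We say that a method *solves* (1) if the limit points of its trial sequence are exactly the solutions of (1) and the best feasible value found tends to $g^*$. We introduce algorithms $A_\alpha$, $0\le\alpha\le1$, which differ from the method of [10] by one term in $M_i$. For regular problems we prove the following.

* If $r>\max\{8,4(6B)^{1/(1+\alpha)}\}$, then $A_\alpha$ solves (1). The dimensionless constant $B$ compares the variation of $g_j'$ with that of $g_j$. It is finite for all Lipschitz data when $\alpha=0$, and for data with $\alpha$-Hölder derivatives when $\alpha>0$. The exponent of $B$ is best possible (Theorem 1 and Remark 1).
* One value of $r$ serves all problems whose data lie in a given finite-dimensional space of analytic functions, for every $m$ (Corollary 1). This is false for the method of [10] (Proposition 1).
* For polynomial data of degree at most $n$ and $m\ge1$, the threshold for $r$ is $(1+o(1))n^2/\ln n$. For $m=0$ it is asymptotically this quantity rounded down to a power of two (Theorem 2).

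Section 2 defines the algorithms. Section 3 gives the sufficient conditions, Section 4 treats polynomial problems, and Section 5 contains concluding remarks.

## 2. Description of the Algorithm

For a finite set $E$, let $\mu(g,E)$ be the largest value of $|g(x)-g(y)|/|x-y|$ over distinct $x,y\in E$, and let it be zero if there is no such pair.

The parameters of $A_\alpha$ are $r>1$ and $\xi>0$. The first trials are $x^0=a$ and $x^1=b$. Given $x^0,\dots,x^k$, the next point is found as follows. Everything except Step 3 and the term $\beta_i$ in Step 4 is taken from [10].

**Step 1.** Order the trial points as $a=x_0<\dots<x_k=b$, and put $\nu_i=\nu(x_i)$, $\Delta_i=x_i-x_{i-1}$. Let $z_k^*$ be the least objective value at a feasible trial point, or $+\infty$ if there is none. Put $z_i=g_{\nu_i}(x_i)$ if $\nu_i\le m$, and $z_i=g_{m+1}(x_i)-z_k^*$ otherwise.

The interval $[x_{i-1},x_i]$ has *type* $\max\{\nu_{i-1},\nu_i\}$. It is *pure* if $\nu_{i-1}=\nu_i$ and *mixed* otherwise. In Steps 2 and 3, $j$ denotes its type.

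**Step 2.** Put $c_i=|z_i-z_{i-1}|/\Delta_i$ for pure intervals, $c_i=0$ for mixed ones, and $c_0=c_{k+1}=0$. Let $\lambda_i$ be the largest of $c_i$, of $c_{i-1}$ if $\nu_{i-1}\ge\nu_i$, and of $c_{i+1}$ if $\nu_i\ge\nu_{i-1}$. Put $\gamma_i=\mu_j\Delta_i/X_j$, where $\mu_j=\mu(g_j,\{x_s:\nu_s=j\})$ and $X_j$ is the greatest length of an interval of type $j$.

**Step 3.** Let $E_i=\{x_p,\dots,x_q\}$ be the maximal string of consecutive trial points of index at least $j$ that contains an end of the $i$-th interval. Define the *block*
$$J_i=[x_{\max\{p-1,0\}},\,x_{\min\{q+1,k\}}].$$
Let $Y_i$ be the greatest length of an interval in $J_i$, and let $Z_i=\max\{z_s:x_s\in E_i,\ \nu_s=j\}$. Put
$$\sigma_i=\max\Big\{\mu(g_j,E_i),\frac{Z_i}{|J_i|}\Big\},\qquad
\beta_i=\begin{cases}\sigma_i(\Delta_i/Y_i)^\alpha&\text{for a pure interval},\\ \sigma_i&\text{for a mixed interval}.\end{cases}$$

**Step 4.** Put $M_i=\max\{\lambda_i,\gamma_i,\beta_i,\xi\}$.

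**Step 5.** Let $\zeta_i=\min\{z_{i-1},z_i\}$ for a pure interval. For a mixed interval, let $\zeta_i$ be the value of $z$ at the end with the larger index. Compute the characteristics
$$R(i)=\begin{cases}rM_i\Delta_i+\dfrac{(z_i-z_{i-1})^2}{rM_i\Delta_i}-2(z_i+z_{i-1})&\text{for a pure interval},\\[2mm] 2rM_i\Delta_i-4\zeta_i&\text{for a mixed interval}.\end{cases}\tag{3}$$

**Step 6.** Select the first interval $t$ with the largest characteristic. If it is mixed, $x^{k+1}$ is its midpoint. If it is pure,
$$x^{k+1}=\frac{x_{t-1}+x_t}{2}-\frac{z_t-z_{t-1}}{2rM_t}.$$

Step 3 needs no additional evaluations, since $g_j$ is already known at every trial point of index at least $j$. The number $Z_i/|J_i|$ is a slope that $g_j$ must attain if it is to descend to zero, or to $z_k^*$, inside the block. Similar quotients over single intervals appear in [9]. For $\alpha=1$, the damping factor in $\beta_i$ is that of [8], applied within a block.

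If $m=0$, the only block is $[a,b]$ and $\sigma_i=\mu_1$. Then $A_1$ is exactly the local tuning algorithm of [8, 10], and $A_0$ is Strongin's algorithm with the estimate $\max\{\mu_1,\xi\}$.

The trials do not change if all $g_j$ and $\xi$ are multiplied by one positive number. They also follow an increasing affine change of $x$, provided $\xi$ is rescaled as a slope. In examples we may therefore take $\xi=1$ and choose $[a,b]$ freely.

## 3. Sufficient Conditions of Global Convergence

For a pure interval, (3) can be written as
$$R(i)=rM_i\Delta_i\Big(1-\frac{c_i}{rM_i}\Big)^2-4\zeta_i.\tag{4}$$
The *depth* of an interval is the number of divisions that produced it from $[a,b]$.

**LEMMA 1.** *Let $A_\alpha$ be applied to a regular problem.*

(i) *An interval of depth $p$ has length between $2^{-p}(1-1/r)^p(b-a)$ and $2^{-p}(1+1/r)^p(b-a)$.*

(ii) *Once a feasible trial has been made, $R(t)>0$.*

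(iii) *The $M_i$ are uniformly bounded, $\Delta_t\to0$, and $\delta_k:=\max\{R(t),0\}\to0$.*

(iv) *If $h>4/r$, then*
$$\text{every interval that is never divided satisfies }Y_i\le h|J_i|\text{ for all large }k.\tag{5}$$

*Proof.* Since $c_t\le M_t$, the new point is within $\Delta_t/(2r)$ of the midpoint. This gives (i). An interval adjacent to the best feasible trial has $\zeta_i=0$, so (ii) follows from (3) and (4).

For an interval of type $j$, the points $x_{p-1}$ and $x_{q+1}$ of Step 3, when they exist, lie outside $Q_j$. Hence $J_i$ contains a component of $Q_j$, and $|J_i|$ is bounded away from zero. The numbers $Z_i$ are bounded, and $\lambda_i$, $\gamma_i$, $\mu(g_j,E_i)$ are at most $\max_jK_j$. Thus the $M_i$ are bounded. There are finitely many intervals of each depth, and each is selected at most once, so $\Delta_t\to0$ by (i). Now (iii) follows from $R(t)\le2rM_t\Delta_t$.

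Let $i'$ be a longest interval in $J_i$. Its type is at least that of interval $i$, so $E_{i'}\subset E_i$ and $J_{i'}\subset J_i$. It is therefore a longest interval in its own block, which gives $M_{i'}\ge\sigma_{i'}\ge Z_{i'}/|J_i|$. By (3),
$$\delta_k\ge R(i')\ge rM_{i'}Y_i-4Z_{i'}\ge M_{i'}(rY_i-4|J_i|).$$
Consequently $Y_i/|J_i|\le4/r+\delta_k/(r\xi\Delta_i)$, and (iv) follows. ∎

Parts (i) and (iii) follow the reasoning of Lemma 1 in [10]. Part (iv) is the effect of the new term: each block is sampled with a relative mesh of about $4/r$, however short it is and however large the functions are.

A finite set $E\subset J$ is an *$h$-net* of the interval $J$ if it cuts $J$ into pieces of length at most $h|J|$. An interval $J\subset[a,b]$ is *$j$-admissible* if it contains a component of $Q_j$. Inequalities involving $g'(x)-g'(y)$ refer to distinct interior points at which the derivative exists.

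**LEMMA 2.** *Let the problem be regular, let $r>8$ and $h<1/2$, and let (5) hold. Suppose that for every $j$, every $j$-admissible $J$ and every $h$-net $E$ of $J$,*
$$|g_j'(x)-g_j'(y)|\le\frac r8\max\{\mu(g_j,E),\xi\}\Big(\frac{|x-y|}{h|J|}\Big)^{\alpha}\quad\text{for }x,y\in J,\ |x-y|\le2h|J|.\tag{6}$$
*Then $A_\alpha$ solves the problem.*

*Proof.* Put $z^\infty=\lim z_k^*\le+\infty$. We first show that every feasible $x$ with $g_{m+1}(x)\le z^\infty$ is a limit point.

Suppose not. Then $x$ lies in an interval $I$, of length $\Delta$ and type $j$, that is never divided. Let $i=i(k)$ be its number. Its block is $j$-admissible. By (5), for large $k$ the set $E_i$ is an $h$-net of $J_i$, and it has at least two points because $h<1/2$. Put $\psi=g_j$ if $j\le m$, and $\psi=g_{m+1}-z_k^*$ otherwise. In both cases $\psi(x)\le0$.

Let $I$ be pure. By (6), the oscillation of $\psi'$ on $I$ is at most
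$$\frac r8\max\{\mu(g_j,E_i),\xi\}(\Delta/Y_i)^\alpha\le \frac{rM_i}8.$$
A function differs from its chord on $I$ by at most $\Delta/4$ times the oscillation of its derivative. The chord of $\psi$ is at least $\zeta_i$, so $4\zeta_i\le rM_i\Delta/8$. By (4),
$$R(i)\ge rM_i\Delta\big((7/8)^2-1/8\big)\ge r\xi\Delta/2.$$

Let $I$ be mixed. Then it is an end interval of $J_i$, and $M_i\ge\max\{\mu(g_j,E_i),\xi\}$. Its neighbor in $J_i$ has both ends in $E_i$, so the mean of $\psi'$ over that neighbor has modulus at most $M_i$. By (6), $|\psi'|\le M_i(1+r/4)$ on $I$. Thus $\zeta_i\le M_i\Delta(1+r/4)$, and $R(i)\ge(r-4)\xi\Delta$.

Both cases contradict $\delta_k\to0$, which proves the assertion. In particular, all solutions are limit points. If $z^\infty>g^*$, regularity gives an open interval of feasible points on which $g_{m+1}<z^\infty$. Its points are limit points, so it contains a trial, which is impossible. Hence $z^\infty=g^*$.

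Conversely, let $\bar x$ be a limit point. Since $\Delta_t\to0$, some sequence of selected intervals of one type has both ends tending to $\bar x$. Let $j$ be the largest type for which this happens. By (3), (4) and Lemma 1, for large $k$ we have $0\le4\zeta_t<2rM_t\Delta_t\to0$. So there are trial points $y_s\to\bar x$ of index $j$ with $g_j(y_s)\to0$ if $j\le m$, and $g_j(y_s)\to g^*$ if $j=m+1$. In the latter case $\bar x$ is a solution.

In the former case $\bar x\in Q_{j+1}$. By regularity, $Q_{j+1}$ contains a one-sided neighborhood of $\bar x$, say a right one. Then $y_s<\bar x$ for large $s$, so the interval with $x_{i-1}<\bar x\le x_i$ is selected infinitely often. These selected intervals shrink to $\bar x$, and their right ends eventually lie in $Q_{j+1}$. This contradicts the maximality of $j$. ∎

Let $H_\alpha(g,J)$ be the least $H$ such that $|g'(x)-g'(y)|\le H|x-y|^\alpha$ on $J$, and let $\operatorname{osc}_Jg=\max_Jg-\min_Jg$.

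**THEOREM 1.** *Let the problem be regular. Suppose that for every $j$ and every $j$-admissible interval $J$,*
$$|J|^{1+\alpha}H_\alpha(g_j,J)\le B\max\{\operatorname{osc}_Jg_j,\ \xi|J|\}.\tag{7}$$
*Then $A_\alpha$ solves the problem whenever*
$$r>\max\{8,\ 4(6B)^{1/(1+\alpha)}\}.\tag{8}$$

*Proof.* Choose $h\in(4/r,1/2)$ with $Bh^{1+\alpha}\le1/6$. By Lemmas 1 and 2 it suffices to check (6). We use an absorption argument of the kind applied to polynomials by Ehlich and Zeller [4].

Write $W=|J|$, $H=H_\alpha(g_j,J)$, $\bar\mu=\max\{\mu(g_j,E),\xi\}$ and $D=H(hW)^{1+\alpha}$. Let $L$ be the piecewise linear interpolant of $g_j$ on $E$, continued linearly to the ends of $J$. On each piece $|g_j'-L'|\le H(2hW)^\alpha$, and $g_j-L$ vanishes at one end of the piece. Thus $|g_j-L|\le2D$, and
$$\max\{\operatorname{osc}_Jg_j,\xi W\}\le\bar\mu W+4D.$$
Multiplying (7) by $h^{1+\alpha}$ gives $D\le(\bar\mu W+4D)/6$, that is, $D\le\bar\mu W/2$. Hence $H(hW)^\alpha\le\bar\mu/(2h)<r\bar\mu/8$, which implies (6). ∎

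For $\alpha=0$, condition (7) always holds with $B=2\xi^{-1}\max_jK_j$. So (8) recovers (2) up to absolute constants.

It gives much more when each $g_j$ is nonconstant on every component of $Q_j$ and $H_\alpha(g_j,[a,b])<\infty$. The oscillations in (7) are then bounded away from zero, so (7) holds with a finite $B$ even after the term $\xi|J|$ is deleted. This $B$ does not depend on $\xi$, and it is unchanged when each $g_j$ is multiplied by its own positive factor.

*Remark 1.* The exponent in (8) cannot be lowered. Take $m=0$, $g_1(x)=x$ on $[0,1]$, $\xi=1$ and $r>8$. Then all $M_i=1$. By (4) and Lemma 1(ii), the last interval is selected only if its length exceeds $4/(r+4)$. Its length therefore stays above $2(1-1/r)/(r+4)>1/r$. Now subtract $2\chi(r(1-x))$ from $g_1$, where $\chi$ is a fixed smooth bump of height one supported in $(0,1)$. The trials do not change, and the global minimum is missed. The new problem satisfies (7) with $B=O(r^{1+\alpha})$.

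**COROLLARY 1.** *Let $V$ be a finite-dimensional space of functions analytic in a neighborhood of $[a,b]$. There is a number $r(V)$, independent of $m$, $\alpha$ and $\xi$, such that for $r>r(V)$ the algorithm $A_\alpha$ solves every regular problem with all $g_j\in V$.*

*Proof.* Since $H_\alpha(g,J)\le|J|^{1-\alpha}\max_J|g''|$, it suffices to find $B$ such that $|J|^2\max_J|g''|\le B\operatorname{osc}_Jg$ for all $g\in V$ and all $J$.

At each $x$, finitely many derivatives determine $g\in V$ up to a constant, and the same number suffices near $x$. By compactness there are $d\ge2$ and $C$ such that
$$\max_{[a,b]}|g^{(d+1)}|\le C\max_{1\le s\le d}|g^{(s)}(x)|\qquad(g\in V,\ x\in[a,b]).$$
For $J=[x,x+W]$ with $W\le1$, put $G(u)=g(x+Wu)-g(x)$, and let $P$ be its Taylor polynomial of degree $d$ at zero. Then $|G^{(d+1)}|\le CW\max_s|P^{(s)}(0)|$ on $[0,1]$. Equivalence of norms on polynomials of degree at most $d$ vanishing at zero gives
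$$\|G-P\|_{C^2[0,1]}\le C'W\operatorname{osc}P,\qquad \max|P''|\le C'\operatorname{osc}P.$$
This proves the inequality for all $W$ below some $W_0>0$. For $W\ge W_0$ it follows by compactness, because $\operatorname{osc}_Jg$ is continuous and positive on the pairs $(g,J)$ with $\max_{[a,b]}|g'|=1$ and $|J|\ge W_0$. ∎

The corollary fails if $\beta_i$ is omitted.

**PROPOSITION 1.** *For every $r>1$ and $\xi>0$ there is a regular problem, with a quadratic objective and one cubic constraint, for which no solution is a limit point of the algorithm of [10].*

*Proof.* Take $\xi=1$, $[a,b]=[0,1]$, $\eta=1/(20r)$, and
$$g_1(x)=r\big[1+200r(x-\tfrac12)(x-\tfrac34)(x-1)\big],\qquad g_2(x)=x(\tfrac35-x).$$
The function $g_1$ is negative on $[0,\frac12-\eta]$ and at $\frac78$, and it equals $r$ at $\frac12$ and $1$. Its three roots are thus simple, and the problem is regular. Since $g_2(\frac78)<0$, all solutions exceed $\frac35$.

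The first trials are $0,1,\frac12$. We show by induction that all the others lie in $[0,\frac12-\eta]$. While this holds, $z_k^*=0$, $\mu_1=0$, $\mu_2\le\frac35$ and all $M_i=1$. As in Lemma 1(ii), $R(t)>0$. The interval $[\frac12,1]$ has characteristic $r/2-4r<0$ and is not selected.

It remains to consider the mixed interval $[y,\frac12]$. If $y\le\frac14$, its midpoint is below $\frac12-\eta$. If $y>\frac14$, then $g_2(y)\ge\frac1{20}$, so a positive characteristic requires $\frac12-y>2\eta$. Again the midpoint is below $\frac12-\eta$. ∎

## 4. The Reliability Threshold for Polynomial Problems

Let $\rho_\alpha(n,m)$ be the infimum of the numbers $\rho\ge1$ such that, for all $r>\rho$, the algorithm $A_\alpha$ solves every regular problem with $m$ constraints and polynomial data of degree at most $n$. By the last paragraph of Section 2, it does not depend on $[a,b]$ or $\xi$.

Write $\|q\|_I=\max_I|q|$, and let $T_l$ be the Chebyshev polynomials. Let $\mathcal E(I,\eta)$ be the set of complex points whose distances to the ends of $I$ have sum at most $|I|\cosh\eta$. We use three classical facts about a polynomial $q$ of degree at most $n$ (see [2, 15]).

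* Markov's inequality: $\|q'\|_I\le2n^2\|q\|_I/|I|$.
* Bernstein's lemma: $|q|\le e^{n\eta}\|q\|_I$ on $\mathcal E(I,\eta)$.
* If $|q|\le C$ on $\mathcal E(I,\eta)$, the $l$-th Chebyshev coefficient of $q$ on $I$ has modulus at most $2Ce^{-l\eta}$.

We also use the Bernstein operator
$$\mathcal B_NP(t)=\sum_{k=0}^NP(k)\binom Nkt^k(1-t)^{N-k}.$$
It maps $\binom uk$ to $\binom Nkt^k$, so it is a degree-preserving bijection on polynomials of degree at most $N$. The power expansion of $T_l(1-2t)$ shows that, for $l\le N$, we have $\mathcal B_Nq_l=T_l(1-2t)$, where
$$q_l(u)=\sum_{k=0}^l(-1)^ka_{lk}\binom uk,\qquad a_{lk}=\frac{4^k}{\binom{2k}k}\,\frac1{k!}\prod_{s=0}^{k-1}\frac{l^2-s^2}{N-s}.\tag{9}$$
These are Hahn polynomials. Note that $1\le4^k/\binom{2k}k\le2k+1$.

The next lemma is an inequality of Coppersmith–Rivlin type [3]. Sharp growth estimates for equally spaced points are due to Rakhmanov [6] and Kuijlaars [5], and other distributions of points are treated in [1]. We need a form valid for arbitrary nets, so we give a proof.

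**LEMMA 3.** *Let $\tau$ exceed an absolute constant, and let $h\le\tau^{-6}$ and $n^2h\le\tau$. If $E$ is an $h$-net of $J$, $y_0$ is any point, and $\deg q\le n$, then*
$$\|q\|_J\le\tau^{30}e^{\tau/2}\max_{E\setminus\{y_0\}}|q|.$$

*Proof.* Put
$$\delta=1/\tau,\qquad N=\lceil\tau^5\rceil,\qquad D=\sqrt{\tau(N+3)/(1-\delta)},\qquad d=\lceil(1+2\delta)D\rceil.$$
Then $D\ge\tau^3$ and $d=O(\tau^3)$, and both $d^2/N$ and $d^2/(N-d)$ equal $\tau+O(1)$.

*Equally spaced nodes.* Let $\deg P\le d$ and $|P(k)|\le1$ for $k=0,\dots,N$. On $\mathcal E([0,1],\eta)$,
$$|\mathcal B_NP(t)|\le(|t|+|1-t|)^N\le e^{N\eta^2/2}.$$
Write $\mathcal B_NP=\sum_{l\le d}b_lT_l(1-2t)$. Taking $\eta=l/N$ gives $|b_l|\le2e^{-l^2/(2N)}$. We have $P=\sum b_lq_l$, and by (9),
$$q_l(-1)=\sum_ka_{lk}\le(2d+1)e^{l^2/(N-d)}.$$
Hence $|P(-1)|\le C_1$, where $C_1=O(\tau^6e^{\tau/2})$.

*Displaced nodes.* By duality there are weights with $\sum|\omega_k|\le C_1$ such that $P(-1)=\sum_{k=0}^N\omega_kP(k)$ whenever $\deg P\le d$. This identity imposes $d+1$ linear equations, so some solution minimizing $\sum|\omega_k|$ is supported on a set $S$ of $d+1$ nodes. Its weights are the values at $-1$ of the Lagrange basis on $S$. Therefore
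$$\sum_{k\in S}\ \prod_{l\in S\setminus\{k\}}\frac{l+1}{|k-l|}\le C_1.$$
Suppose that $u_0,\dots,u_N$ satisfy
$$0\le u_k\le k+2,\qquad |u_k-u_l|\ge|k-l|-1+\delta\quad(k\ne l).\tag{10}$$
Replacing each node $k$ by $u_k$ multiplies each product above by at most
$$\prod_{s=1}^{N+1}\frac{s+2}s\ \prod_{s=1}^N\Big(\frac s{s-1+\delta}\Big)^2\le(N+3)^2(N/\delta)^2.$$
Lagrange interpolation now gives, for $\deg P\le d$,
$$|P(-1)|\le C_2\max_k|P(u_k)|,\qquad C_2=O(\tau^{28}e^{\tau/2}).\tag{11}$$

*Localization.* We may assume that $J=[0,1]$ and $\|q\|_J=|q(y)|=1$ with $y\le1/2$. Substitute $x=y+(u+1)h/(1-\delta)$. The range $-1\le u\le N+2$ corresponds to an interval $I\subset J$ with $n^2|I|\le D^2$.

For each $k=0,\dots,N+1$, choose a point of $E$ with $u\in[k,k+1-\delta]$. Delete $y_0$ if it was chosen, and otherwise delete the last point. The remaining points, in increasing order, satisfy (10).

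By the triangle inequality, $\mathcal E(I,\delta)\subset\mathcal E(J,\eta)$, where $\sinh(\eta/2)=\sqrt{|I|}\sinh(\delta/2)$. So on $\mathcal E(I,\delta)$,
$$|q|\le e^{n\eta}\le e^{2D\sinh(\delta/2)}\le e^{D\delta(1+\delta)}.$$
Let $P$ be the Chebyshev expansion of $q$ on $I$, truncated at degree $d$. Then
$$\|q-P\|_I\le2\delta^{-1}e^{D\delta(1+\delta)-d\delta}\le2\tau e^{-\tau}.$$
Applying (11) to $P$ as a function of $u$, we obtain
$$1-2\tau e^{-\tau}\le C_2\Big(\max_{E\setminus\{y_0\}}|q|+2\tau e^{-\tau}\Big).$$
Since $C_2\tau e^{-\tau}\to0$, the lemma follows. ∎

For the lower bound we hide a deep well between the first two trial points. The trial points depend on the objective, so the polynomial forming the well must be small wherever they may fall.

**LEMMA 4.** *Put $\theta=(\ln N)^2/N$. As the integer $N$ tends to infinity, there are polynomials $w_N$ of degree at most $(1+o(1))\sqrt{2N\ln N}$ and numbers $\eta_N\to0$ such that*

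(i) $w_N(1/16)=-2N$;

(ii) $|w_N(u)|\le\eta_N$ *if $0\le u\le\sqrt N$ and $|u-k|\le k\theta$ for some integer $k\ge0$;*

(iii) $|w_N|\le\eta_N$ *and* $|w_N'|\le\eta_N$ *on* $[\sqrt N,N]$.

*Proof.* Put $l=\lceil\sqrt{2N\ln N}\rceil$, $\tau=l^2/N$ and $\bar u=1/16$. Then $\tau=2\ln N+o(1)$ and $N\le e^{\tau/2}$. For $k\ge1$,
$$(-1)^k\binom{\bar u}k=-\frac{\bar u}k\prod_{s=1}^{k-1}\Big(1-\frac{\bar u}s\Big)\le-\frac{\bar u(1-\bar u)}{k^2}.$$
For $k=\lfloor\tau\rfloor$ we have $a_{lk}\ge(1-o(1))\tau^k/k!\sim e^\tau/\sqrt{2\pi\tau}$. Thus (9) gives, for large $N$,
$$|q_l(\bar u)|\ge\tau^{-3}e^\tau.\tag{12}$$

Next we bound $q_l$ at the integers. Substituting $t=v^2/(1+v^2)$ in $\mathcal B_Nq_l=T_l(1-2t)$ gives
$$\sum_{k=0}^Nq_l(k)\binom Nkv^{2k}=\frac12\sum_\pm(1\pm\mathrm iv)^{N+l}(1\mp\mathrm iv)^{N-l}.$$
Write $|1\pm\mathrm iv|^2=(1+|v|^2)(1\pm y)$ with $|y|\le1$. The function $(1+y)^{(N+l)/2}(1-y)^{(N-l)/2}$ is largest at $y=l/N$, where it equals $e^{\tau/2+o(1)}$. So the right side has modulus at most $2e^{\tau/2}(1+|v|^2)^N$. Cauchy's inequality yields
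$$|q_l(k)|\binom Nkt^k(1-t)^{N-k}\le2e^{\tau/2},\qquad0\le t\le1.$$
For $k\ge1$ and $t=k/N$, the binomial law has mean and mode $k$ and variance at most $k$. By Chebyshev's inequality, its mass at $k$ is at least $3/(4(4\sqrt k+1))\ge1/(7\sqrt k)$. Therefore
$$q_l(0)=1,\qquad|q_l(k)|\le14\sqrt k\,e^{\tau/2}\quad(1\le k\le N).\tag{13}$$

We damp $q_l$ with Fejér kernels. For $u=N\sin^2\phi$, put
$$F_p(u)=\Big(\frac{\sin p\phi}{p\sin\phi}\Big)^2.$$
This is a polynomial in $u$ of degree $p-1$, and $0\le F_p(u)\le\min\{1,N/(p^2u)\}$ on $[0,N]$.

Let $p_1=\lceil\sqrt{N/\tau}\rceil$ and $G=q_lF_{p_1}$. Then $F_{p_1}(\bar u)\to1$, and $(\deg G)^2/N\le\tau+3$ for large $N$. By (13), $|G(k)|\le14\tau e^{\tau/2}$ for $k=0,\dots,N$. Lemma 3 with $h=1/N$ and Markov's inequality give
$$\|G\|_{[0,N]}=O(\tau^{31}e^\tau),\qquad\|G'\|_{[0,N]}=O(\tau^{32}e^\tau).\tag{14}$$

Let $p_2=\lceil2\sqrt N\rceil$. Then $F_{p_2}(\bar u)\to4\sin^2(1/2)>3/4$. Hence $F=F_{p_2}/F_{p_2}(\bar u)$ satisfies $0\le F(u)\le\min\{4/3,1/(3u)\}$ on $[0,N]$. With $\kappa=\lceil\tau^{1/4}\rceil$, define
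$$w_N(u)=-2N\,\frac{G(u)}{G(\bar u)}\,F(u)^\kappa.$$
Its degree is at most $l+p_1+\kappa p_2=(1+o(1))l$, and (i) holds.

By (12), $2N/|G(\bar u)|=O(\tau^3Ne^{-\tau})$. Thus $w_N(0)=O(\tau^3N^{-1}(4/3)^\kappa)\to0$. If $u$ is as in (ii) with $k\ge1$, then $u\ge2/3$ and $k\le2u\le N$. By (14),
$$|G(u)|=O(\tau e^{\tau/2}+\tau^{34}e^\tau u/N).$$
Hence $|w_N(u)|=O(\tau^{37}u(3u)^{-\kappa})=O(\tau^{37}2^{-\kappa})\to0$, which proves (ii).

On $[\sqrt N,N]$ we have $|w_N|=O(\tau^{34}N^{1-\kappa/2})$, which is below $1/N$ for large $N$. Markov's inequality on this interval gives $|w_N'|=O(\tau/N)$. This proves (iii). ∎

**LEMMA 5.** *Fix $\varepsilon\in(0,1)$. Let $r$ be sufficiently large, let $N$ be an integer with $(1+\varepsilon)r/4\le N\le r$, and put $s=\lceil\log_2N\rceil$. Apply any $A_\alpha$, with $\xi=1$, to the problem*
$$\min\{f(u)=-u+w_N(u):\ u\in[0,2^s],\ u-N\le0\}.$$
*Then no solution is a limit point. If $N=2^s$, the same is true with the constraint omitted.*

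*Proof.* By Lemma 1(i) and $r\ge N$, an interval of depth $p\le s$ has length between $(1-\theta)2^{s-p}$ and $(1+\theta)2^{s-p}$. We prove by induction on the iteration number that no interval of depth $s$ meeting $[0,\sqrt N]$ is ever selected.

Suppose this is true so far. Then every current interval meeting $[0,\sqrt N]$ has depth at most $s$. Adding the lengths of these intervals, we see that each trial point $u\le\sqrt N$ satisfies $|u-k|\le k\theta$ for some integer $k$. By Lemma 4,
$$|w_N|\le\eta_N\quad\text{at all feasible trial points}.\tag{15}$$

An interval with feasible ends either lies in $[\sqrt N,N]$ or has length at least $1/2$. So all difference quotients of $f$ between feasible trial points are within $4\eta_N$ of $-1$. It follows that $z_k^*$ is attained at the rightmost feasible trial point $v$. For an interval with feasible ends, we also have $J_i\supset[0,v]$ and $Z_i\le(1+4\eta_N)v$. Consequently $M_i\le1+4\eta_N$ for such an interval.

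Let interval $i$ have depth $s$ and meet $[0,\sqrt N]$. It lies in $[0,\sqrt N+2]$, so its ends are feasible. By (4) and (15),
$$R(i)\le r(1+4\eta_N)(1+\theta)-4(v-\sqrt N-2-2\eta_N)=r-4v+o(r).$$
The term $o(r)$ does not depend on the iteration. Since $4N\ge(1+\varepsilon)r$, we get $R(i)<4(N-v)$.

If $v=N$, then $R(i)<0<R(t)$. If $v<N$, the interval to the right of $v$ is mixed, and its characteristic is at least $2r(N-v)>R(i)$. In neither case is interval $i$ selected, and the induction is complete.

Thus (15) holds throughout the run. A feasible limit point is either $N$ or a limit of feasible trial points, so $f\ge-N-\eta_N$ there. But $f(1/16)<-2N$. ∎

Let $[x]_2$ denote the largest power of two not exceeding $x$.

**THEOREM 2.** *For every $\varepsilon\in(0,1)$ there is $n_0$ such that, for all $n\ge n_0$, all $\alpha\in[0,1]$ and all $m\ge1$,*
$$(1-\varepsilon)\frac{n^2}{\ln n}\le\rho_\alpha(n,m)\le(1+\varepsilon)\frac{n^2}{\ln n},\tag{16}$$
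*and*
$$(1-\varepsilon)\Big[(1-\varepsilon)\frac{n^2}{\ln n}\Big]_2\le\rho_\alpha(n,0)\le(1+\varepsilon)\Big[(1+\varepsilon)\frac{n^2}{\ln n}\Big]_2.\tag{17}$$

*Proof. Upper bounds.* Put $\tau=4\ln n/(1+\varepsilon/2)$ and $h=\tau/n^2$. We first verify (6) for large $n$, every $r\ge n^2/(2\ln n)$ and every polynomial $g$ of degree at most $n$. We shall not need the term $\xi$ in (6), so we may rescale $J$ to $[0,1]$.

Let $E$ be an $h$-net and $\mu=\mu(g,E)$. Choose $y$ with $|g'(y)|=\|g'\|_J$, and choose $y_0\in E$ with $|y-y_0|\le h$. The polynomial
$$q(x)=\frac{g(x)-g(y_0)}{x-y_0}$$
is bounded by $\mu$ on $E\setminus\{y_0\}$, and $g'(y)=q(y)+(y-y_0)q'(y)$. Markov's inequality and Lemma 3 give
$$h\|g''\|_J\le2\tau\|g'\|_J\le2\tau(1+2\tau)\|q\|_J\le\tau^{33}n^{2/(1+\varepsilon/2)}\mu\le\frac{r\mu}{16}.$$
Since $u\le2u^\alpha$ for $0<u\le2$, this implies (6).

If $r\ge(1+\varepsilon)n^2/\ln n$, then $h>4/r$. Lemmas 1 and 2 now give the upper bound in (16).

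For $m=0$, write $2^{s+2}=[(1+\varepsilon)n^2/\ln n]_2$ and let $r\ge(1+\varepsilon)2^{s+2}$. Then $r\ge n^2/(2\ln n)$, and it remains to check (5). The only block is $[a,b]$, and for large $n$ we have $4/r<2^{-s}(1-1/r)^s$. Suppose that some interval is never divided. By Lemma 1(iv) and (i), all intervals eventually have depth at least $s+1$. Their relative lengths are then at most
$$2^{-s-1}(1+1/r)^{s+1}\le(1+o(1))\frac{4\ln n}{(1+\varepsilon)n^2}<h.$$
So (5) holds, and Lemma 2 gives the upper bound in (17).

*Lower bounds.* For $m\ge1$, take $r=(1-\varepsilon)n^2/\ln n$ and $N=\lceil(1+\varepsilon)r/4\rceil$. Then $2N\ln N=(1-\varepsilon^2+o(1))n^2$, so $\deg w_N\le n$ for large $n$. Lemma 5 gives a regular problem with one constraint that is not solved. Placing $m-1$ constraints that hold everywhere in front of it changes no trial. This proves (16).

For $m=0$, take $4N=[(1-\varepsilon)n^2/\ln n]_2$ and $r=4N/(1+\varepsilon)$. Again $\deg w_N\le n$ for large $n$. Since $N$ is a power of two, Lemma 5 applies without a constraint, and (17) follows. ∎

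For $\alpha=0$ and $\alpha=1$, formula (17) concerns the unmodified algorithms of [13] and [8]. For both, the ratio of the threshold to $n^2/\ln n$ has lower limit $1/2$ and upper limit $1$. In this asymptotic sense, local tuning loses no worst-case reliability on polynomials compared with a global estimate of the Lipschitz constant.

## 5. Conclusions

For regular problems, one additional term in the estimate of [10] turns a convergence condition on the run into a condition on $r$ alone. The conclusion is also stronger: the limit points are exactly the solutions, and the best feasible values converge to the optimum. Proposition 1 shows that the original method admits no such condition uniformly over polynomials of fixed degree at least three. For the new method, the threshold on polynomials of degree at most $n$ is asymptotically $n^2/\ln n$ for every $m\ge1$.

Theorem 2 is asymptotic, and its proof gives no useful value of $n_0$. For moderate degrees, Markov's inequality gives (7) with $B=2n^4$, so by Theorem 1 any $r>14n^2$ suffices for $A_1$ when $n\ge1$. These are worst-case guarantees. We have not compared the running times of the methods, and the multidimensional scheme of [7, 11] is not treated here.
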